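# Limits of Adjustable Regret: The Criteria Allowed by Its Axioms and the Price of a Single Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjustable regret minimization (ARM) controls the conservatism of robust optimization by one parameter, and it satisfies eight axioms of the kind introduced by Milnor. This paper determines how much can be gained by giving up ARM while keeping its axioms. On finite problems, the axioms hold exactly for the criteria that minimize a mean of the normalized ARM objectives over the parameter, subject to continuity and quasiconvexity. The value of this mean is uniquely determined, so every such criterion has its own scale of loss. For one-way trading with prices in an interval, one of the closed-form ARM policies is always within a factor 4/3 of optimal on that scale. This factor is best possible for every horizon of at least two periods. For finite price sets, with enough periods to visit every price above the lowest, the best possible factor for nested ARM policies is 3/2. For robust linear programs there is no finite factor, even with five variables and six scenarios.

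*Keywords:* robust optimization, decision criteria, adjustable regret, axiomatization, one-way trading

## 1. Introduction.

A robust solution depends on the decision criterion as well as on the uncertainty set. The maximin criterion looks only at the lowest reward, while the regret criterion of Savage (1951) compares each reward with the best one in hindsight. Lan (2023) joins them by adjustable regret minimization (ARM), in which the hindsight benchmark is multiplied by a parameter $\beta\ge0$. That paper verifies eight axioms for ARM and solves one-way trading in closed form for every $\beta$. A later version adds a heuristic for choosing $\beta$ (Lan 2025).

Verifying the axioms leaves two questions open. Which other criteria satisfy them? And if a decision maker holds one of those criteria, how much is lost by being offered only the ARM solutions, even with the best $\beta$? The second question bounds what any method of tuning the parameter can achieve.

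Milnor (1954) characterizes the maximin and regret criteria separately. The former needs independence from all added policies, and the latter needs invariance to adding a constant to the rewards in one scenario. Puppe and Schlag (2009) and Stoye (2011) extend these characterizations. Neither of the two distinguishing axioms is among the eight, so these results do not answer the first question.

The closest work on the second question is Anunrojwong et al. (2024). They use the ARM objective with $\beta\in[0,1]$, called $\lambda$-regret there, to compute how robust pricing mechanisms designed for one of three classical criteria perform under the other two. Policies have also been evaluated by whole curves of guarantees indexed by the hindsight optimum, as in the performance profiles of Angelopoulos et al. (2024) and the nominal curves of Sturt (2026). In the present paper a curve is derived from the axioms, and the comparison covers every criterion that satisfies them.

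The contributions are as follows. (1) On finite problems, the criteria satisfying the eight axioms are identified with the regular means of the ARM objectives. ARM thus has a role similar to that of conditional value-at-risk in the representation of Kusuoka (2001). (2) A robust linear program is constructed in which every ARM solution, for every $\beta$, loses an arbitrarily large factor under one fixed criterion of this kind. (3) For one-way trading on a price interval with any horizon $T\ge2$, the best of Lan's policies loses a factor of at most $4/3$. Weighted averages of just two ARM objectives show that this constant cannot be reduced. (4) For finite price sets and long enough horizons, the sharp constant for nested ARM policies is $3/2$.

Section 2 states the axioms, and Section 3 classifies the criteria. Section 4 treats linear programs, Section 5 treats one-way trading, and Section 6 concludes.

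## 2. Formulation.

A problem consists of a policy set $\Pi$, a scenario set $\mathcal U$ and bounded rewards $r^\pi(\zeta)$. It is *finite* if both sets are finite. Let $r^*(\zeta)=\sup_\pi r^\pi(\zeta)$. ARM with parameter $\beta$ minimizes
$$D^\pi(\beta)=\sup_{\zeta\in\mathcal U}\{\beta r^*(\zeta)-r^\pi(\zeta)\}.$$
It is convenient to measure rewards downward from $B=\sup_\zeta r^*(\zeta)$. Define the *level* of a scenario and the *shortfall* of a policy by
$$x_\zeta=B-r^*(\zeta),\qquad y_\zeta=B-r^\pi(\zeta),$$
so that $y\ge x$ and $\inf_\zeta x_\zeta=0$. The *regret curve* of $\pi$ is
$$R^\pi(\beta)=\sup_\zeta\{y_\zeta-\beta x_\zeta\}=D^\pi(\beta)+(1-\beta)B,\qquad\beta\ge0.$$
It is nonnegative and nonincreasing, and ARM minimizes its value at one point. Its conjugate is the *envelope*
$$\psi^\pi(t)=\inf_{\beta\ge0}\{R^\pi(\beta)+\beta t\},\qquad t\ge0.$$
The envelope is concave, nondecreasing and continuous, and $y_\zeta\le\psi^\pi(x_\zeta)$.

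In a finite problem, linear programming duality gives
$$\psi^\pi(t)=\max\{\mu\cdot y:\ \mu\text{ is a distribution on }\mathcal U,\ \mu\cdot x\le t\}.\tag{1}$$
Thus $\psi^\pi$ is the least concave nondecreasing function lying above the points $(x_\zeta,y_\zeta)$. It is affine between consecutive levels and constant beyond the largest level. Also $R^\pi(\beta)=\max_t\{\psi^\pi(t)-\beta t\}$. This correspondence between $R$ and $\psi$ preserves pointwise order and addition of constants, and it takes $\lambda R$ to $\lambda\psi(\cdot/\lambda)$.

A criterion assigns a preference $\succeq$ on $\Pi$ to every finite problem. It is *admissible* if it satisfies the axioms in Lemma 1 of Lan (2023):

1. *Complete ordering.* The preference is complete and transitive.
2. *Symmetry.* It does not depend on the labels of policies or scenarios.
3. *Strong domination.* A policy with a higher reward in every scenario is strictly preferred.
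4. *Continuity.* If reward tables of a fixed size converge and $\pi\succ\pi'$ in each, then $\pi\succeq\pi'$ in the limit.
5. *Linearity.* An increasing affine transformation of all rewards does not change the preference.
6. *Scenario randomization.* Adding a probabilistic mixture of existing scenarios does not change it.
7. *Convexity.* A policy whose rewards are the average of those of two indifferent policies is weakly preferred to them.
8. *Special policy adjunction.* Adding a policy whose rewards never exceed $r^*$ does not change the order of the others.

Axiom 4 is stated in Milnor's form, since the version printed in Lan (2023) would rank identical policies strictly. Symmetry in the scenarios is already implied by Axiom 6.

**Definition 1.** A *mean* is a map $V$ from the nonnegative nonincreasing functions on $[0,\infty)$ to $[0,\infty)$ such that

- $V(R)\le V(R')$ if $R\le R'$;
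- $V(\lambda R)=\lambda V(R)$ for $\lambda>0$;
- $V(c)=c$ for every constant function $c$.

It is *regular* if, for each finite number of scenarios, $V(R^\pi)$ is continuous in $(x,y)$ and quasiconvex in $y$.

Evaluation at one $\beta$ is a regular mean. So are weighted averages over a bounded set of parameters, and finite maxima $\max_i w_iR(\beta_i)$ with $w_i\ge0$ and $\max_iw_i=1$. The number $B-V(R^\pi)$ plays the role of a certainty equivalent reward.

## 3. Properties.

Fix an admissible criterion. It is first shown that the criterion sees only regret curves. Its comparisons in different problems are then placed on one scale.

### 3.1. Reduction to Regret Curves.

By Axiom 5, take $B=0$. By Axiom 8, one may add a policy with shortfall $x$ and then delete all other policies except the two being compared. Hence the comparison of shortfalls $y,z\ge x$ depends only on $(x,y,z)$, and it is complete and transitive for fixed $x$.

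The relation is *closed* in $(x,y,z)$. Indeed, $y^n\succeq z^n$ implies $y^n\succ z^n+1/n$, so Axiom 4 applies in the limit. Strict preference therefore survives small perturbations. The relation is also *monotone*: $y\le z$ implies $y\succ z+\varepsilon$ for every $\varepsilon>0$, and hence $y\succeq z$.

Part (i) of the next lemma is Milnor's argument for maximin, confined to one level.

**Lemma 1.** *(i) If $x_\zeta=x_{\zeta'}$ and $y_\zeta\le y_{\zeta'}$, then raising $y_\zeta$ to $y_{\zeta'}$ gives an indifferent policy.*

*(ii) Let $\mu$ be a distribution with $\mu\cdot x\le t\le\min(\mu\cdot y,\mu\cdot z)$. Adding a scenario with level $t$ and shortfalls $\mu\cdot y$ and $\mu\cdot z$ does not change the comparison of $y$ and $z$.*

Proof: (i) Let $u=y_\zeta$ and $v=y_{\zeta'}$, and display only these coordinates. Symmetry gives $[u,v]\sim[v,u]$. Duplicating the first scenario and using symmetry again gives
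$$[u,u,v]\sim[v,v,u]\sim[u,v,v]\sim[v,u,v].$$
Let $u'=(u+v)/2$. Axiom 7, applied to the last two policies, gives $[u',u',v]\succeq[u,u,v]$. Thus $[u',v]\succeq[u,v]$. Iteration and closedness give $[v,v]\succeq[u,v]$, and monotonicity gives the reverse.

(ii) Duplicate every scenario and put $H=2(t-\mu\cdot x)$. Consider the problem with four policies: $y$, $z$, a policy with shortfall $x$ on the originals and $x+H$ on the copies, and the policy with these roles reversed. The levels are still given by $x$.

Add the mixture that puts $\mu/2$ on the originals and $\mu/2$ on the copies. Both auxiliary policies have shortfall $t$ there, so the new level is $t$. The comparison is unchanged by Axiom 6. Finally, return to the three-policy problem and delete the copies by the same axiom. ∎

**Lemma 2.** *The comparison of two policies is determined by their two envelopes, regardless of the finite problem in which they occur.*

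Proof: Let $y$ have envelope $\psi$, and put $\bar y_\zeta=\psi(x_\zeta)\ge y_\zeta$. For each $\zeta$, choose $\mu$ attaining (1) at $t=x_\zeta$. By concavity,
$$\bar y_\zeta=\mu\cdot y\le\mu\cdot\bar y\le\psi(\mu\cdot x)\le\bar y_\zeta.$$
In comparing $y$ with $\bar y$, Lemma 1(ii) therefore permits a new scenario of level $x_\zeta$ in which both have shortfall $\bar y_\zeta$. Add one for each $\zeta$. Lemma 1(i) then turns $y$ into $\bar y$, one coordinate at a time. Hence $y\sim\bar y$.

Now suppose that two problems contain pairs of policies with the same envelopes $\psi,\psi'$. By the above, the shortfalls may be taken to lie on these envelopes. Let $X$ be the largest level of the first problem, and let $t$ be any level of the second.

The scenario $(t,\psi(t),\psi'(t))$ can be added to the first problem by Lemma 1(ii). If $t\le X$, mix the neighboring levels, between which both envelopes are affine. If $t>X$, use a scenario of level $X$, noting that $t\le\psi(t)=\psi(X)$ and likewise for $\psi'$.

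Add all these scenarios, and treat the second problem in the same way. The two comparisons become identical up to duplicated scenarios. ∎

### 3.2. Representation.

Two given envelopes need not occur in a common problem. In particular, a policy cannot always be compared with its certainty equivalent without changing the benchmark. The proof below connects them through a chain of problems.

**Theorem 1.** *A criterion is admissible if and only if there is a regular mean $V$ such that, in every finite problem,*
$$\pi\succeq\pi'\iff V(R^\pi)\le V(R^{\pi'}).$$
*The values of $V$ on the regret curves of finite problems are unique.*

Proof: Let $V$ be a regular mean. Axioms 1, 2 and 8 are immediate. Axioms 4, 5 and 7 follow from continuity, homogeneity and quasiconvexity. A mixed scenario has shortfall $\mu\cdot y$ and level at least $\mu\cdot x$, so it changes no regret curve, which gives Axiom 6. For Axiom 3, note that $R+\varepsilon\ge\varepsilon$, and that $R+\varepsilon\ge(1+\eta)R$ for some $\eta>0$. Thus $V(R+\varepsilon)>V(R)$.

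Conversely, let the criterion be admissible. For $X\ge0$, let $\mathcal C_X$ consist of the nonnegative, concave, nondecreasing, piecewise linear functions $\psi$ that are constant on $[X,\infty)$ and satisfy $\psi(X)\ge X$.

Every envelope of a finite problem with largest level $X$ lies in $\mathcal C_X$. Any finitely many members of $\mathcal C_X$ occur in a common problem: use $0$, $X$ and all their breakpoints as levels, noting that $\psi(t)\ge t$ on $[0,X]$. By Lemma 2, the criterion induces complete, transitive and monotone preferences on the sets $\mathcal C_X$, and these agree on overlaps.

For $\psi\in\mathcal C=\bigcup_X\mathcal C_X$, let $h(\psi)$ be its maximum and let $k(\psi)$ be the first point where the maximum is attained. Then $\psi\in\mathcal C_X$ exactly when $X$ lies in the interval $[k(\psi),h(\psi)]$. Call two envelopes *comparable* if their intervals meet.

*Step 1: no cycle $\psi_1\succeq\cdots\succeq\psi_n\succeq\psi_1$ contains a strict preference.* Take a shortest counterexample, so $n\ge3$. Choose a member whose maximum $h$ is smallest. The intervals of its two neighbors both contain $h$, so all three lie in $\mathcal C_h$. Transitivity in $\mathcal C_h$ removes the chosen member and leaves a shorter counterexample, a contradiction.

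*Step 2: certainty equivalents.* Say that $\psi$ has *margin* $\delta>0$ if $\psi(t)\ge t+\delta$ on $[0,k(\psi)]$. Let $\mathcal C^+$ be the set of envelopes that have a margin.

Suppose that $\psi$ has margin $\delta$ and $k=k(\psi)>0$. Put $k'=(k-\delta)^+$ and $\chi(t)=\psi(\min(t,k'))$. Since $\psi(k')\ge k$, the functions $\chi+c$ lie in $\mathcal C_k$ for all $c\ge0$. Moreover $\chi\le\psi\le\chi+h(\psi)$. Monotonicity and closedness give a $c\ge0$ with $\psi\sim\chi+c$.

The new envelope still has margin $\delta$, and $k(\chi+c)=k'$. After finitely many repetitions, a chain of indifferences joins $\psi$ to a positive constant, denoted by $V(\psi)$.

Constants lie in $\mathcal C_0$ and are strictly ordered by Axiom 3. By Step 1, $V(\psi)$ is therefore independent of the chain, and $V$ represents the preference between comparable members of $\mathcal C^+$. Applying Axiom 5 to the chain shows that $V$ is homogeneous as a function of the regret curve.

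*Step 3: monotonicity.* Let $\psi\le\psi'$ in $\mathcal C^+$, and let $\psi'$ have margin $\delta$. For $h(\psi)\le u\le h(\psi')$, the truncation $\min(\psi',u)$ lies in $\mathcal C^+$, and its interval contains $[(u-\delta)^+,u]$.

Start with $\psi$, pass to the truncation at $u=h(\psi)$, and raise $u$ to $h(\psi')$ in steps of at most $\delta$. This is an increasing sequence in which consecutive members are comparable. Hence $V(\psi)\le V(\psi')$.

*Step 4: extension to $\mathcal C$.* Define $V(\psi)=\lim_{\varepsilon\downarrow0}V(\psi+\varepsilon)$. This agrees with Step 2, because a margin $\delta$ implies $R+\varepsilon\le(1+\varepsilon/\delta)R$. Monotonicity, homogeneity and $V(c)=c$ pass to the limit.

Let $\psi,\psi'$ be comparable. If $\psi\succ\psi'$, then $\psi+2\eta\succ\psi'$ for some $\eta>0$. It follows that $\psi+2\eta\succ\psi'+\varepsilon$ for all $\varepsilon>0$, so
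$$V(\psi)\le V(\psi+\eta)<V(\psi+2\eta)\le V(\psi').$$
If $\psi\succeq\psi'$, apply this to $\psi\succ\psi'+\varepsilon$ and let $\varepsilon\downarrow0$, which gives $V(\psi)\le V(\psi')$. Thus $V$ represents the criterion.

Regard $V$ as a function of regret curves. It extends to a mean by assigning to $R$ the infimum of $V(R')$ over the regret curves $R'\ge R$ of finite problems.

*Step 5: regularity.* Let $(x^n,y^n)\to(x,y)$, with envelopes $\psi_n$ and $\psi$. For each $\varepsilon>0$, eventually $y^n_\zeta\le\psi(x^n_\zeta)+\varepsilon$ for all $\zeta$, and then $\psi_n\le\psi+\varepsilon$. Hence $\limsup V(\psi_n)\le V(\psi)$.

For the lower limit, monotonicity and closedness give bounded numbers $c_n\ge0$ with $y^n\sim x^n+c_n$. Along any subsequence with $c_n\to c$, closedness gives $y\sim x+c$. The regret curve of $x+c$ is $c+(1-\beta)^+\max_\zeta x_\zeta$. For each $\lambda\in(0,1)$, the curve of $x^n+c_n$ is eventually at least $\lambda$ times this curve. Hence $\liminf V(\psi_n)\ge V(\psi)$.

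If quasiconvexity failed, continuity would give a segment of shortfall vectors with equal values at its ends and strictly larger values inside. Its midpoint would violate Axiom 7.

Finally, any representing mean is constant along the chains of Step 2, so it equals $V$ on $\mathcal C^+$. If it is regular, it equals $V$ on $\mathcal C$ by continuity. ∎

**Corollary 1.** *For $\lambda>0$, the inequality $V(R^\pi)\le\lambda V(R^{\pi'})$ holds for every regular mean if and only if $R^\pi\le\lambda R^{\pi'}$ pointwise. In particular, in a finite problem, all admissible criteria weakly prefer $\pi$ to $\pi'$ if and only if ARM does so for every $\beta\ge0$.*

Proof: Means are monotone and homogeneous, and each point evaluation is a regular mean. The last assertion follows from Theorem 1. ∎

## 4. Linear Programs.

The ARM objectives together determine every admissible preference. Their separate minimizers, however, can all be poor. Consider the plain average
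$$\bar V(R)=\int_1^2R(\beta)\,d\beta,$$
which defines an admissible criterion by Theorem 1.

**Theorem 2.** *For every $K\ge2$ there is a linear program over the simplex in $\mathbb R^5$, with six scenarios for its objective, that has the following properties. Some feasible solution has $\bar V=3/2$. Every ARM solution, for every $\beta\ge0$, has $\bar V\ge K/2$.*

Proof: The scenarios form three pairs, with levels $0$, $K^2$ and $K^3$. The table gives the regret $y-x$ of each vertex of the simplex in the two scenarios of each pair, where $H=2K+2$.

| Vertex | Level $0$ | Level $K^2$ | Level $K^3$ |
|---|---|---|---|
| 1 | $K,\ K$ | $K,\ K$ | $K,\ K$ |
| 2 | $0,\ 0$ | $K,\ K$ | $K^2,\ K^2$ |
| 3 | $1,\ 1$ | $K+1,\ K+1$ | $K+1,\ K+1$ |
| 4 | $0,\ H$ | $0,\ H$ | $0,\ H$ |
| 5 | $H,\ 0$ | $H,\ 0$ | $H,\ 0$ |

The rewards are $-y$, extended linearly to the simplex. Each scenario has a vertex with zero regret, so the levels are as stated.

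Write $\beta=1+s$, so that $R(1+s)=\max_\zeta\{(y_\zeta-x_\zeta)-sx_\zeta\}$. Averaging over one pair gives a lower bound for every feasible solution.

- If $s\le0$, the third pair gives $R(1+s)\ge K-sK^3$. Vertex 1 attains this bound.
- If $0\le s\le1/K$, the second pair gives $R(1+s)\ge K-sK^2$. Weights $1-sK$ and $sK$ on vertices 1 and 2 attain it.
- If $s\ge1/K$, the first pair gives $R(1+s)\ge0$. Vertex 2 attains it.

In each case the inequality is strict if vertex 3, 4 or 5 has positive weight. Every ARM solution therefore has weights $1-w$ and $w$ on vertices 1 and 2, for some $w\in[0,1]$. For such a solution, the first and third pairs give
$$\bar V\ge\int_0^1\left[K(1-w)+(wK^2-sK^3)^+\right]ds=K(1-w)+\frac{Kw^2}{2}\ge\frac K2.$$
Vertex 3 has $R(1+s)=1+(K-sK^2)^+$ for $s\ge0$, so its value is $3/2$. ∎

The six objective vectors may be replaced by their convex hull. This changes no regret curve, since $\beta r^*-r^\pi$ is convex in the objective vector.

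## 5. One-way Trading.

In one-way trading the loss from using a single parameter is bounded. The upper bounds below compare regret curves pointwise, so they hold for every mean. The lower bounds use explicit regular means. Neither depends on how a criterion is extended beyond finite problems.

### 5.1. Problem Formulation.

One divisible unit is sold over $T\ge2$ periods, as in El-Yaniv et al. (2001) and Wang et al. (2016). Each price is revealed before the sale in its period, and any remainder is sold in the last period. Rescaling the lowest and highest possible prices to $0$ and $1$ multiplies all regret curves by the same constant. With $\hat p$ the highest price on a path and $r$ the revenue, the level and shortfall are then $x=1-\hat p$ and $y=1-r$.

Two facts will be used for an arbitrary policy $\pi$ with envelope $\psi$. First, the all-zero path gives $\psi(1)\ge1$, so
$$\psi(t)\ge t\quad\text{for }0\le t\le1.\tag{2}$$
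Second, the definition of $\psi$ shows that for any policy $\sigma$ with shortfall $y^\sigma$,
$$y^\sigma\le\lambda\psi(x/\lambda)\text{ on every path}\quad\Longrightarrow\quad R^\sigma\le\lambda R^\pi.\tag{3}$$

A *ladder* is a sequence of prices $0<u_1<\cdots<u_J=1$ with $J\le T$. Its $j$th path is $u_1,\dots,u_j$ followed by zeros. Choose a path at random so that $u_j$ is reached with probability $u_1/u_j$. This rising and crashing martingale is familiar from prophet inequalities (Hill and Kertz 1983).

**Lemma 3.** *On a ladder, every policy has expected revenue at most $u_1$. If $t=1-u_1>0$ and $\bar x=E[x\mid x>0]$, then $t/2\le\bar x\le t$, and every envelope satisfies*
$$\psi(\bar x)-\psi(0)\ge1-\psi(0)/t.\tag{4}$$

Proof: Let $a_j$ be the amount sold on reaching $u_j$. The expected revenue is $\sum_j(u_1/u_j)u_ja_j\le u_1$. Since $P(x>0)=t$, Jensen's inequality gives
$$t\le E[y]\le(1-t)\psi(0)+t\psi(\bar x),$$
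which is (4).

Clearly $x\le t$. For $0\le v<t$, one has $P(x>v)\ge1-(1-t)/(1-v)\ge t-v$. Integration gives $t\bar x\ge t^2/2$. ∎

### 5.2. Interval Prices.

Let all prices in $[0,1]$ be possible. In period $i<T$, Lan's policy $\pi_\beta$ reduces its inventory from $q_i$ to
$$q_{i+1}=\min\Big\{q_i,\ \beta(T-i)\Big(1-\big(\max_{j\le i}p_j\big)^{1/(T-i)}\Big)\Big\},\qquad q_1=1.\tag{5}$$
Theorem 7 and Corollary 1 of Lan (2023) state that $\pi_\beta$ is optimal for ARM, with value $D(\beta)=\beta\,[(1-1/(\beta T))^+]^T$ for $\beta>0$. Trivially $D(0)=0$. Consequently its shortfall satisfies
$$y\le\min(1,\ d_\beta+\beta x),\qquad d_\beta=D(\beta)+1-\beta.\tag{6}$$

Put $n=T-1$ and $\theta=n/T$. Then $d_\beta=1-\beta$ for $\beta\le1/T$, while
$$d_\beta=\frac1T\sum_{j=1}^n(1-\rho^j),\qquad\rho=1-\frac1{\beta T},\qquad\text{for }\beta\ge1/T.\tag{7}$$
In the latter range, the bound (6) reaches $1$ at $x=\kappa:=1-\rho^T$. The function $d_\beta$ is continuous and decreasing, with $d_{1/T}=\theta$. By (7), $d_\beta\le\theta/(2\beta)$ for $\beta\ge1/T$, and $\beta d_\beta\to\theta/2$ as $\beta\to\infty$.

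**Theorem 3.** *For interval prices, every $T\ge2$ and every policy $\pi$, there is a $\beta\ge1/T$ such that*
$$R^{\pi_\beta}(\gamma)\le\tfrac43R^\pi(\gamma)\quad\text{for all }\gamma\ge0.$$
*Hence $\inf_\beta V(R^{\pi_\beta})\le\frac43\inf_\pi V(R^\pi)$ for every mean $V$.*

Proof: Let $\psi$ be the envelope of $\pi$, and put $\Psi(t)=\frac43\psi(3t/4)$. This function is concave and nondecreasing. By (3) and (6), it suffices to find $\beta\ge1/T$ with
$$\Psi(0)\ge d_\beta\quad\text{and}\quad\Psi(\kappa)\ge1.$$
If $\Psi(0)\ge\theta$, take $\beta=1/T$. Then $\kappa=1$, and (2) applies. Assume from now on that $\Psi(0)<\theta$.

For $c>0$, use the ladder $u_j=1/(1+c(T-j)/n)$, $j=1,\dots,T$. Its first $n$ paths are equally likely. Their levels are $z/(1+z)$ for $z=c/n,2c/n,\dots,c$. Concavity gives $\bar x\le w/(1+w)$, where $w=cT/(2n)$. Since $1/t=1+1/c$, inequality (4) yields
$$\psi\Big(\frac w{1+w}\Big)\ge1-\frac{\psi(0)}c.\tag{8}$$
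Letting $c\downarrow0$ shows that $\psi(0)=0$ is impossible. Hence there is a $\beta>1/T$ with $d_\beta=\Psi(0)$.

Take $c=4\psi(0)=3d_\beta$, so that the right side of (8) is $3/4$. By (7) and the inequality of arithmetic and geometric means,
$$w=\frac3{2n}\sum_{j=1}^n(1-\rho^j)\le\frac32\big(1-\rho^{T/2}\big)=\frac{3\kappa}{2(1+\sqrt{1-\kappa})}\le\frac{3\kappa}{4-2\kappa}.$$
Thus $w/(1+w)\le3\kappa/(4+\kappa)\le3\kappa/4$. Now (8) gives $\psi(3\kappa/4)\ge3/4$, that is, $\Psi(\kappa)\ge1$. ∎

The matching lower bound comes from splitting the inventory between two parameters.

**Theorem 4.** *For interval prices, every $T\ge2$ and every $\lambda<4/3$, there are a weighted average $V$ of two ARM objectives and a policy $\pi$ such that*
$$\inf_{\beta\ge0}V(R^{\pi_\beta})>\lambda V(R^\pi).$$

Proof: Two lower bounds on the curve of $\pi_\beta$ are needed. The first is
$$R^{\pi_\beta}(\gamma)\ge d_\beta\qquad(\beta,\gamma\ge0).\tag{9}$$
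For $\beta\le1/T$, use the path $(0,\dots,0,1)$. It has $x=0$, and by (5) its revenue is at most $\beta$.

For $\beta>1/T$, use the ladder $u_j=\rho^{T-j}$, $j=1,\dots,T$. Here $E[\hat p]=\rho^n(1+n(1-\rho))$, so Lemma 3 gives
$$E[\beta\hat p-r]\ge\rho^n(\beta+\theta-1)=\beta\rho^T=D(\beta).$$
An optimal ARM policy therefore has $\beta\hat p-r=D(\beta)$ on every path of this ladder. The last path has $x=0$ and $y=d_\beta$, which proves (9).

The second bound is
$$R^{\pi_\beta}(\gamma)\ge1-\gamma/\beta\qquad(\beta\ge1,\ \gamma\ge0).\tag{10}$$
At the first price $(1-1/(\beta n))^n\ge1-1/\beta$, rule (5) sells nothing. If all later prices are zero, then $y=1$ and $x\le1/\beta$, which proves (10).

For $\gamma\ge2$, define
$$U(R)=R(\gamma)+\frac{2\gamma}\theta R(\gamma^2),\qquad V=\frac U{1+2\gamma/\theta}.$$
Let $\eta=\inf_{\beta\ge\gamma}2\beta d_\beta/\theta$. Then $\eta\le1$, and $\eta\to1$ as $\gamma\to\infty$. For $\beta\ge\gamma$, inequalities (9) and (10) give
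$$U(R^{\pi_\beta})\ge1-\gamma/\beta+\eta\gamma/\beta\ge\eta.$$
For $\beta\le\gamma$, inequality (9) gives $U(R^{\pi_\beta})\ge2\gamma d_\gamma/\theta\ge\eta$.

Let $\pi$ sell half of the inventory by $\pi_{2\gamma}$ and half by $\pi_{\gamma^2}$. By (6), its shortfall satisfies both
$$y\le\tfrac12(1+d_{2\gamma})+\gamma x\qquad\text{and}\qquad y\le\tfrac12(d_{2\gamma}+d_{\gamma^2})+\gamma^2x.$$
Using $d_\beta\le\theta/(2\beta)$ gives
$$U(R^\pi)\le\frac12+\frac{\theta}{8\gamma}+\frac14+\frac1{2\gamma}\le\frac34+\frac1\gamma.$$
The ratio is therefore at least $\eta/(3/4+1/\gamma)$, which tends to $4/3$. ∎

ARM can have optimal policies other than (5). For $\beta>1/T$, they cannot remove the loss at long horizons. The restriction on $\beta$ matters, since at $\beta=0$ every policy is optimal.

**Corollary 2.** *If the infimum in Theorem 4 is taken over all optimal ARM policies with $\beta>1/T$, the conclusion holds for every $\lambda<\frac43(1-1/T)$.*

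Proof: The proof of (9) applies to any such policy. On the first path of the same ladder, its revenue is $\beta\rho^n-\beta\rho^T\le1/T$, and the level is $1-\rho^n\le\theta/\beta$. Thus $R(\gamma)\ge\theta(1-\gamma/\beta)$ replaces (10). The same calculation gives $U\ge\min(\theta,\eta)$. ∎

### 5.3. Discrete Prices.

Now let the possible prices be $0=f_0<f_1<\cdots<f_N=1$, with $T\ge N\ge2$. For $a\in[0,f_{N-1}]$, put
$$g(p)=\beta_a(p-a)^+,\qquad\Delta_j=\frac{g(f_j)-g(f_{j-1})}{f_j},$$
where $\beta_a$ is chosen so that $\sum_{j=1}^N\Delta_j=1$. The *nested policy* $\sigma_a$ sells the lot $\Delta_j$ when the price first reaches or exceeds $f_j$, and sells any remainder in the last period. This is the construction behind the nested booking limits of Ball and Queyranne (2009) and Lan et al. (2008).

The revenue of $\sigma_a$ is at least $g(\hat p)$. Its shortfall is thus at most
$$\ell(x)=1-g(1-x)=\min(1,\ d+\beta_ax),\qquad d=\sum_j(1-f_j)\Delta_j.$$
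On a ladder $f_i,\dots,f_N$ with $f_{i-1}\le a$, the lots below $i$ vanish and the revenue equals $g(\hat p)$. Therefore
$$E[g(\hat p)]=\sum_{j\ge i}(f_i/f_j)f_j\Delta_j=f_i.\tag{11}$$

Start this ladder at the first price above $a$. Then (11) and Lemma 3 give $E[\beta_a\hat p-r]\ge\beta_aa$ for every policy. Since $\sigma_a$ has $\beta_a\hat p-r\le\beta_aa$ on all paths, it is an optimal ARM policy for $\beta_a$.

**Theorem 5.** *For every finite price set with $T\ge N\ge2$ and every policy $\pi$, some nested policy satisfies $R^{\sigma_a}\le\frac32R^\pi$ pointwise. Conversely, for every $\lambda<3/2$ there are such a price set, a regular mean $V$ and a policy $\pi$ with $\inf_aV(R^{\sigma_a})>\lambda V(R^\pi)$.*

Proof: Let $\psi$ be the envelope of $\pi$, and put $\Psi(t)=\frac32\psi(2t/3)$. By (2), $\Psi(1)\ge1$. By (3), it suffices to obtain $\Psi\ge\ell$ at all the levels $1-f_j$.

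If $d\le\Psi(0)$ at $a=0$, choose $a=0$. Then $\ell$ is affine on $[0,1]$, and concavity of $\Psi$ gives the claim. Otherwise choose $a$ with $d=\Psi(0)$. This is possible because $d$ is continuous in $a$ and vanishes at $a=f_{N-1}$.

Let $f_{i-1}\le a<f_i$. The function $\ell$ is affine on $[0,1-f_i]$ and equals $1$ from $1-f_{i-1}$ onward. It is therefore enough to check $t=1-f_i$ and $t=1-f_{i-1}$. The cases $t=0$ and $t=1$ are already settled.

For $0<t<1$, use the ladder of all prices from $1-t$ upward, and put $s=(\ell(t)-d)/t$. Then $0\le st\le1$. Concavity of $\ell$ and (11) give
$$t=E[\ell(x)]\ge d+st\bar x.$$
By Lemma 3 and $\psi(0)=2d/3$,
$$\psi(\bar x)-\psi(0)\ge1-\frac{2d}{3t}\ge\frac{1+2s\bar x}3\ge s\,\frac{t+2\bar x}3\ge s\max\Big(\bar x,\frac{2t}3\Big).$$
It follows that $\psi(2t/3)-\psi(0)\ge2st/3$, by monotonicity if $\bar x\le2t/3$ and by concavity otherwise. Hence $\Psi(t)\ge d+st=\ell(t)$, which proves the upper bound.

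For the lower bound, take an integer $L\ge2$. Put $\varepsilon=1/L$, $N=L+1$ and $f_j=1-(N-j)\varepsilon^2$ for $j\ge1$, so that $f_1=1-\varepsilon$. Use the regular mean
$$V(R)=\max\{\varepsilon R(1)/2,\ R(L^2)\}.$$
Let $\pi$ sell one third at the first positive price, and keep the rest until the price is $1$ or the horizon ends. Then $R^\pi(1)\le(2+\varepsilon)/3$. Since every positive level is at least $\varepsilon^2$, also $R^\pi(L^2)\le\varepsilon/3$. Hence $V(R^\pi)\le\varepsilon(2+\varepsilon)/6$.

If $a\ge f_1$, the policy $\sigma_a$ earns nothing on the path $(f_1,0,\dots,0)$, so $R^{\sigma_a}(1)\ge1-\varepsilon$.

If $a<f_1$, both $\Delta_j=\beta_a\varepsilon^2/f_j$ and $1-f_j$ decrease in $j$ for $j\ge2$. By Chebyshev's sum inequality, the $\Delta$-weighted average of $1-f_j$ over $j\ge2$ is at least the plain average $\varepsilon(1-\varepsilon)/2$. Since $1-f_1=\varepsilon$, it follows that $d\ge\varepsilon(1-\varepsilon)/2$. The path through all positive prices in increasing order has $x=0$ and $y=d$, so $R^{\sigma_a}(L^2)\ge d$.

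In both cases $V(R^{\sigma_a})\ge\varepsilon(1-\varepsilon)/2$. The ratio is at least $3(1-\varepsilon)/(2+\varepsilon)$, which tends to $3/2$. ∎

## 6. Conclusion.

On finite problems, the eight axioms of adjustable regret characterize the regular means of its objectives. What is lost by using one parameter instead of such a mean depends on the problem. The loss is unbounded for robust linear programs. In one-way trading, its supremum over criteria is $4/3$ for the closed-form policies on a price interval. For nested policies with $T\ge N$, its supremum over criteria and finite price sets is $3/2$.

Both constants are ratios of shortfalls, and they are approached in examples where the shortfalls are small. The largest additive loss is not determined here. It would also be useful to know how quickly the ratio falls when the inventory may be split among several parameters, and which other classes of problems have a bounded ratio.
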